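# POLYLOGARITHMIC REPLAY: ALL-TIME RETENTION IN FITTED HOMOGENEOUS NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that fits its data can lose examples it no longer sees, because logistic training on the other examples keeps moving the weights. We prove that polylogarithmically many replays prevent this in every semialgebraic homogeneous network, including bias-free ReLU networks of any width and depth. The setting is binary classification of a fixed finite dataset with any constant step size, started from a sufficiently large parameter with a given positive normalized margin. A schedule fixed in advance visits each rare example $O(\log^p n)$ times in $n$ steps and keeps every example correctly classified at every step. The exponent $p$ depends on the network and data. For smooth networks $p=3$ suffices, and every $p>2$ suffices if the rare examples are replayed as one batch. The exponent two cannot be lowered over this class: a smooth degree-one model defeats every schedule with a smaller exponent. With one example per step, some polynomial models of odd degree $L\ge3$ require exponent at least $2-2/L$. Finally, when our schedules visit example $i$ about $n^{\beta_i}$ times, with all $\beta_i>0$, the rescaled iterates approach the KKT points of the minimum-norm problem with margin constraints $\beta_i$.

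## 1 INTRODUCTION

How much replay does a neural network need in order never to forget what it has fitted? Anonymous (2026) shows that logarithmically many well-placed replays can suffice in linear logistic regression, for two examples or for orthogonal common examples with one rare example. That analysis uses fixed features and nonexpansive updates. It leaves arbitrary datasets, several rare directions, and learned representations open.

Our main theorem removes these three restrictions together, at the price of a power of the logarithm and a fitted start. Take any bias-free ReLU network and any finite dataset that it separates, and start from a sufficiently large multiple of a separating parameter. In round $k$, present each common example $\lceil\exp(k^{1/p})\rceil$ times and each rare example once, in any order. If $p$ exceeds a constant determined by the network and data, no example is ever misclassified. Each rare example is then used about $\log^p n$ times in $n$ steps. All layers are trained, and there is no condition on width, step size, or nondegeneracy.

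For smooth homogeneous networks the exponent is universal. Three suffices in any order. Any exponent above two suffices when the rare examples share one batch, and a degree-one example shows that no exponent below two works for the whole class. Thus the logarithmic budget of the linear pair does not extend to nonlinear models, but a polylogarithmic one does.

The usual analysis of homogeneous networks bounds the normalized margin away from zero. Under polylogarithmic replay it can tend to zero, even for the linear pair. We instead combine the parameter norm and the count-weighted loss into an energy that is almost decreasing. Its dissipation also identifies the limiting classifiers: the exponent of an example's visit count becomes its margin constraint.

**Relation to prior work.** The closest result is that of Anonymous (2026), from which we take the notion of all-time retention and the logarithmic time scale. On its linear families it gives a smaller budget than ours, exact thresholds, and arbitrary initialization. Evron et al. (2023) and Jung et al. (2025) study continual linear classification, including cyclic and random task orders. Schliserman et al. (2026) identify weakly regularized continual learning in homogeneous networks with sequential projections. They show that global convergence can fail and prove local convergence for cyclic and random orders. Ding et al. (2026) analyze full replay in a feature-learning model. Feng et al. (2026) report empirical benefits of increasing replay intervals. We know of no earlier retention guarantee for general homogeneous networks at vanishing replay frequency.

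For stationary training, Lyu and Li (2020) prove approach to max-margin KKT points for subgradient flow and for smooth gradient descent. Our use of Euler's identity follows theirs. Schechtman and Schreuder (2025) treat nonsmooth constant-step SGD, assuming that the normalized margin stays bounded away from zero. Kini et al. (2021) obtain unequal margins by changing the loss, whereas here they come from the schedule.

For ReLU kinks we use the projection formula of Bolte and Pauwels (2021). Switching among nested neighborhoods of strata is an idea of Lai and Song (2025) and Chzhen and Schechtman (2026). We prove the version needed here, for several functions along an arbitrary path.

## 2 MODEL

Example $i\in\{1,\dots,m\}$ has signed margin $f_i(w)$ at parameter $w\in\mathbb R^d$. Each $f_i$ is locally Lipschitz. It comes with a locally bounded gradient map $D_i$ having closed graph and nonempty values. For some degree $L\ge1$, all $c>0$, and all $g\in D_i(w)$,

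$$f_i(cw)=c^Lf_i(w),\qquad D_i(cw)=c^{L-1}D_i(w),\qquad \langle g,w\rangle=Lf_i(w).\tag{1}$$

The last relation is Euler's identity. We consider two classes.

- The model is *semialgebraic* if $f_i,D_i$ are semialgebraic and $D_i$ is conservative for $f_i$. This means that along every absolutely continuous curve, $\frac{d}{ds}f_i(w(s))=\langle g,w'(s)\rangle$ for almost every $s$ and all $g\in D_i(w(s))$. Bias-free fully connected and convolutional ReLU or leaky-ReLU networks with backpropagation qualify (Bolte and Pauwels, 2021; Schechtman and Schreuder, 2025).
- The model is *smooth* if, away from the origin, $D_i=\{\nabla f_i\}$ and $\nabla f_i$ is locally Lipschitz. Examples include deep linear networks and bias-free squared-ReLU networks.

Put $\ell(x)=\log(1+e^{-x})$ and $\sigma(x)=-\ell'(x)=1/(1+e^x)$. Step $n$ uses a nonempty batch $B_n\subseteq\{1,\dots,m\}$:

$$w_n=w_{n-1}+\eta\sum_{i\in B_n}\sigma(f_i(w_{n-1}))\,g_{n,i},\qquad g_{n,i}\in D_i(w_{n-1}).\tag{2}$$

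Each $i\in B_n$ is a *visit*, with *coefficient* $\eta\sigma(f_i(w_{n-1}))$. A run has *all-time retention* if $f_i(w_n)>0$ for all $i$ and all $n\ge0$. It has *eventual retention* if this holds for all large $n$. A start is *$(\gamma,r)$-fitted* if $\|w_0\|\ge r$ and $\min_if_i(w_0)\ge\gamma\|w_0\|^L$.

Divide the steps into consecutive rounds $k=1,2,\dots$, and let $N_{i,k}\ge1$ count the visits to $i$ in round $k$. The counts are *$p$-gradual* if

$$\log N_{i,k+1}\le\Big(1+\frac1{pk}\Big)\log N_{i,k}+o\Big(\frac{\log k}{k}\Big),\qquad \frac{\log N_{i,k}}{k^{1/p}}\to\beta_i,\qquad \max_i\beta_i=1.\tag{3}$$

For $p\ge1$, the basic example is

$$N_{i,k}=\big\lceil\exp(\beta_ik^{1/p})\big\rceil,\qquad 0\le\beta_i\le1=\max_j\beta_j.\tag{4}$$

If step $n$ belongs to round $k$, then (3) gives $k\sim\log^pn$. Example $i$ therefore receives $n^{\beta_i+o(1)}$ visits in the first $n$ steps. An example visited once per round receives $(1+o(1))\log^pn$ visits.

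## 3 A POLYLOGARITHMIC GUARANTEE FOR RELU NETWORKS

**Theorem 1 (Polylogarithmic replay suffices).** *For every semialgebraic model there is $p_0>2$ with the following property. Fix $p\ge p_0$, any $p$-gradual counts, and any $\eta,\gamma>0$. There is $r$ such that every $(\gamma,r)$-fitted start has all-time retention, whatever the order, batching, and gradient selections within rounds. Moreover, as $n\to\infty$, with $k$ the round containing step $n$,*

$$\|w_n\|^L=\Theta(\log n),\qquad f_i(w_n)\ge\log N_{i,k}+\Big(1-\frac2{pL}\Big)\log k-O(1).\tag{5}$$

Taking $\beta_i=0$ in (4) for the rare examples gives the budget $O(\log^pn)$. Their losses still tend to zero, by (5). The order inside a round may be chosen by an adversary who sees the iterates.

**Proof mechanism.** Let $W_k$ be the parameter at the start of round $k$, and put $\theta=1/(pL)$. Define

$$\mathcal L_k(w)=\sum_iN_{i,k}\,\ell(f_i(w)),\qquad V_k=\frac\theta2\|W_k\|^2+\eta k\,\mathcal L_k(W_k),\qquad E_k=k^{-2\theta}V_k.\tag{6}$$

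A bound on $E_k$ gives (5). To see why one should hold, consider gradient flow in the variable $k$, with exponential loss and no error term in (3). Euler's identity and completion of a square give

$$k\dot V\le2\theta V-\|k\dot W-\theta W\|^2-\eta k\mathcal L\Big(\frac1p\log\frac1{\mathcal L}-1\Big).$$

Hence $E$ decreases along the flow once $\mathcal L$ is small. Appendix A proves a discrete version with an explicit error. At a ReLU kink, the first-order expansion of a margin can fail at every step. Appendix B groups rounds into windows whose expansion errors have a small sum. The required step length is polynomial in the desired accuracy, which keeps the budget polylogarithmic.

## 4 A SHARP EXPONENT FOR SMOOTH NETWORKS

**Theorem 2 (Universal exponents).** *For every smooth model, the conclusions of Theorem 1 hold in each of these cases:*

*(a) $p\ge3$, with arbitrary order and batching;*

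*(b) $p>2$, provided the examples with $\beta_i=0$ are visited once per round, all in the same step. The position of that step and the arrangement of the other visits are arbitrary.*

The converse covers all schedules, including adaptive ones and those that are not gradual.

**Theorem 3 (Necessary replay).**

*(a) For every $L\ge1$ there is a smooth degree-$L$ model with two parameters and two jointly separable examples such that the following holds. For every $\eta>0$, every start, and every $0\le q<2/L$, no run that visits example 2 only $O(\log^qn)$ times in $n$ steps has eventual retention.*

*(b) For every odd $L\ge3$ there is a polynomial degree-$L$ model with one common example, two rare examples, and a separating parameter $\bar w$ such that the following holds. Fix $\eta,A>0$ and $0\le q<2-2/L$. For all large $s$, no run from $s\bar w$ that uses one example per step and at most $A(1+\log n)^q$ rare visits in every prefix of length $n$ has all-time retention.*

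Theorem 2(b) and Theorem 3(a) with $L=1$ show that two is the critical exponent for batched replay over all smooth models. Theorem 3(b) shows that, with single-example steps, logarithmic replay already fails for cubic polynomials. No exponent below two then works at all large degrees. The proofs are in Appendices C–E.

## 5 REPLAY COUNTS AND LIMITING MARGINS

The visit exponents define the problem

$$\min_x\ \tfrac12\|x\|^2\quad\text{subject to}\quad f_i(x)\ge\beta_i\quad(1\le i\le m).\tag{7}$$

**Theorem 4 (Visit exponents become margins).** *In any run covered by Theorem 1 or 2, every limit point $x$ of the bounded sequence $w_n/(\log n)^{1/L}$ is feasible for (7). There are $\mu_0,\dots,\mu_m\ge0$, not all zero, and $g_i\in\operatorname{conv}D_i(x)$ such that*

$$\mu_0x=\sum_{i=1}^m\mu_ig_i,\qquad \mu_i\,(f_i(x)-\beta_i)=0\quad(1\le i\le m).\tag{8}$$

*If every $\beta_i>0$, then $\mu_0>0$, so $x$ is a KKT point of (7).*

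For example, give common examples $\lceil e^{k^{1/p}}\rceil$ visits per round and rare examples $\lceil e^{k^{1/p}}/\log(k+2)\rceil$. These counts satisfy (3) with all $\beta_i=1$. The replay frequency vanishes, yet the limit points satisfy the same max-margin conditions as under joint training.

Power-law replay also removes the need to know $p_0$.

**Corollary 5 (A network-independent schedule).** *Fix $0<\beta<1$. Cycle through a nonempty set of common examples, one per step, and add all rare examples to $B_n$ whenever $\lfloor n^\beta\rfloor>\lfloor(n-1)^\beta\rfloor$. For every semialgebraic or smooth model and all $\eta,\gamma>0$, there is $r$ such that every $(\gamma,r)$-fitted start has all-time retention. The rescaled limit points are KKT points of (7), with constraint $1$ for common examples and $\beta$ for rare ones.*

*Proof.* Given any $p>2$, put $\Phi(s)=s^{1/\beta}\exp(s^{1/p})$ and cut rounds at $\lfloor\Phi(k)\rfloor$. Up to a constant factor and an additive $O(1)$, each count equals $\int_k^{k+1}\phi$, where $\phi=(\Phi^b)'$ and $b\in\{1,\beta\}$. Differentiation gives

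$$bs^{1/p}\le\log\phi(s)\sim bs^{1/p},\qquad (\log\phi)'(s)\le\frac{bs^{1/p}}{ps}+\frac{b}{\beta s}.$$

These imply (3). Merge finitely many initial rounds so that all counts are positive; the shift of index preserves (3). Now apply Theorems 1, 2 and 4 with $p$ large. □

## 6 RETENTION FROM EVERY INITIALIZATION

Some condition on the start is unavoidable in general, since a model of degree $L>1$ never leaves the origin. It can be dropped when the gradients share a separating direction.

**Corollary 6 (Arbitrary starts).** *Take a model and schedule covered by Theorem 1 or 2. Suppose $L=1$ and some $w_\star$ satisfies*

$$\langle g,w_\star\rangle\ge1\quad\text{for all }i,\ w,\ g\in D_i(w).\tag{9}$$

*Then every start and every $\eta>0$ give eventual retention, the bounds (5), and the conclusion of Theorem 4 with $\mu_0>0$.*

Condition (9) holds for linear models on any separable dataset. There (7) is strictly convex, so the rescaled iterates converge to its solution.

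It also holds for two-layer leaky-ReLU networks with fixed output signs $s_j$ on linearly separable data. If $y_i\langle u,x_i\rangle\ge1$ and the activation slopes lie in $[\alpha,1]$ with $\alpha>0$, take $w_\star=(s_ju/\alpha)_j$. This is the comparison vector in the perceptron argument of Brutzkus et al. (2018), which Appendix D.3 adapts.

## 7 INTERPRETATION AND LIMITS

**What is retained.** The theorems control forgetting caused by indefinitely continued training on part of a fitted dataset. They guarantee positive training margins at each step. They say nothing about population accuracy, and a rare example's normalized margin may vanish when $\beta_i=0$. Outside Corollary 6, they do not cover the arrival of a task that the network has not yet fitted.

**What remains open.** Our $p_0$ is at least exponential in $d$, and the starting norm $r$ is not explicit. We do not know whether one exponent serves all ReLU networks. For smooth models, sharpness is over the whole class; we do not determine the best exponent at a fixed degree $L>1$ or decide $p=2$. With one example per step, the critical exponent for the smooth class lies between two and three. Nonhomogeneous architectures, multiclass losses, momentum, and weight decay are not treated.

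## REPRODUCIBILITY STATEMENT

No claim relies on computation. The appendices contain the proofs. Their only external ingredients are the projection formula and the standard semialgebraic facts stated in Appendix B.1.

## REFERENCES

Anonymous. Replay-gap thresholds: Sharp burst guarantees and coupled retention. Submission to ICLR 2027, 2026.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 188, 2021.

A. Brutzkus, A. Globerson, E. Malach, and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. In *ICLR*, 2018.

E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

M. Ding, J. Xu, and K. Ji. Provable effects of data replay in continual learning: A feature learning perspective. arXiv:2602.02767, 2026.

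I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, and D. Soudry. Continual learning in linear classification on separable data. In *ICML*, 2023.

Y. Feng et al. FOREVER: Forgetting curve-inspired memory replay for language model continual learning. arXiv:2601.03938, 2026.

H. Jung, H. Cho, and C. Yun. Convergence and implicit bias of gradient descent on continual linear classification. In *ICLR*, 2025.

G. R. Kini, O. Paraskevas, S. Oymak, and C. Thrampoulidis. Label-imbalanced and group-sensitive classification under overparameterization. arXiv:2103.01550, 2021.

L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. In *ICLR*, 2020.

S. Schechtman and N. Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668, 2025.

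M. Schliserman, G. Buzaglo, I. Evron, and D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.

**Proof dependencies.** Appendix A proves an energy inequality for one window of rounds and states a bound for a dyadic block. Appendices B and C prove that bound for the two model classes. Appendix D deduces Theorems 1, 2 and 4 and Corollary 6. Appendix E proves Theorem 3 independently.

## A THE ENERGY INEQUALITY

Fix the model, $\eta>0$, $p>2$, the $p$-gradual counts, and a bound $M\ge1$. Then $\theta<1/2$. Put $\kappa=\min\{1/p,\,1-2/p\}>0$. In Appendices A–C, the positive constants $c,C$ and the meaning of "large" depend only on these fixed objects.

By homogeneity there is $G$ such that, on the ball of radius $R$ about the origin, each $f_i$ is $GR^{L-1}$-Lipschitz and all elements of $D_i$ have norm at most $GR^{L-1}$. We also use

$$\sigma(x)\le\ell(x)\le(1+e^{-x})\sigma(x),\qquad 0\le\ell''\le\sigma,\qquad \sigma(x+h)\le e^{|h|}\sigma(x).\tag{10}$$

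### A.1 Motion within a round

Suppose $E_k\le M$ with $k$ large. Then

$$\|W_k\|\le Ck^\theta,\qquad \eta\sum_iN_{i,k}\,\sigma(f_i(W_k))\le Mk^{2\theta-1},\tag{11}$$

and consequently

$$f_i(W_k)\ge\log N_{i,k}+(1-2\theta)\log k-C.\tag{12}$$

Since some $\beta_i=1$, this also gives $\|W_k\|\ge ck^\theta$.

As long as the iterates of round $k$ stay within $k^\theta$ of $W_k$, and their margins stay within one of the starting margins, every coefficient is at most $e$ times its starting value. By (11), the increments made so far have total length at most $Ck^{\theta+1/p-1}$. They change each margin by at most $Ck^{2/p-1}$. Because $p>2$, these bounds preserve both conditions for large $k$. By induction over steps, they hold for the entire round.

### A.2 One window

A *window* is an interval of rounds $J=[u,v)$. Write

$$t=v-u\ge1,\qquad \rho=u^\theta,\qquad \tau=u^{1/p}=\rho^L,\qquad \delta=t\tau^2/u.$$

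Call $J$ *admissible* if $E_k\le M$ for all $k\in J$ and $\delta\le u^{-\kappa}$. In particular, $t/u\le u^{-\kappa}$ and $v\le2u$. Put

$$w=W_u,\qquad \Delta=W_v-w,\qquad \Xi=\Delta-\theta\frac tu\,w,\qquad F_i=f_i(w),\qquad H_i=f_i(W_v)-F_i,$$

$$a_i=\eta\,\sigma(F_i)\sum_{k\in J}N_{i,k},\qquad a=\sum_ia_i.$$

Let $\alpha_i$ be the sum of the actual coefficients of example $i$ during $J$.

In an admissible window with $u$ large, Appendix A.1 shows that gradients have norm at most $C\tau/\rho$, the path has length at most $C\delta\rho/\tau$, and margins vary by at most $C\delta$. With (10) and (11), this gives

$$\alpha_i=a_i(1+O(\delta)),\qquad a\le C\frac tu\rho^2=C\delta\frac{\rho^2}{\tau^2},\qquad \|\Delta\|\le C\frac{a\tau}\rho,\qquad |H_i|\le C\frac\tau\rho\|\Delta\|.\tag{13}$$

Since $\|\Delta\|^2\le2\|\Xi\|^2+C(t\rho/u)^2$, it follows that

$$\frac ut\,a\,\frac{\tau^2}{\rho^2}\|\Delta\|^2\le C\delta\Big(\frac ut\|\Xi\|^2+a\Big).\tag{14}$$

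Define the defect of the window by

$$\Gamma=\theta\Big(L\sum_ia_iF_i-\langle w,\Delta\rangle\Big)+\frac ut\Big(\|\Delta\|^2-\sum_ia_iH_i\Big).\tag{15}$$

Its two parts measure the errors in Euler's identity and in the chain rule.

**Lemma 7.** *Every admissible window with $u$ large satisfies*

$$E_v\le E_u+Mtu^{-1-\kappa}+v^{-2\theta}\Big[\Gamma-\frac u{2t}\|\Xi\|^2-c\,a\log u\Big].\tag{16}$$

*Proof.* Put $c_1=(1-2\theta)/(2p)$. For $k\in J$, conditions (3) and (12), together with $f_i(W_k)=F_i+O(\delta)$, give

$$\log\frac{N_{i,k+1}}{N_{i,k}}\le b_i:=\frac{F_i/p-c_1\log u}{u},\qquad 0\le b_i\le\frac{C\tau}u.$$

Using also $v\le ue^{t/u}$, we obtain for every $k\in J$

$$vN_{i,v}\ell(F_i+H_i)-uN_{i,u}\ell(F_i)\le uN_{i,k}\big[e^{x}\ell(F_i+H_i)-e^{-y}\ell(F_i)\big],$$

where $x=t/u+b_i(v-k)$ and $y=b_i(k-u)$. These numbers are nonnegative, and

$$u(x+y)=t(1+F_i/p-c_1\log u),\qquad u(x+y)^2\le Ct\delta.$$

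By Taylor's formula and (10), the bracket equals

$$-\sigma(F_i)H_i+(x+y)\ell(F_i)+O\big(\sigma(F_i)[H_i^2+(x+y)^2]\big).$$

Now use $\ell(F_i)\le(1+e^{-F_i})\sigma(F_i)$ and the boundedness of $(1+F_i)e^{-F_i}$ for $F_i\ge0$. Multiply by $\eta$, average over $k\in J$, and sum over $i$. The loss part of $V_v-V_u$ is then at most

$$-\frac ut\sum_ia_iH_i+C\frac ut\sum_ia_iH_i^2+\frac1p\sum_ia_iF_i-a(c_1\log u-C).$$

The second term is controlled by (13) and (14). The norm part of $V_v-V_u$ equals $\theta\langle w,\Delta\rangle+\frac\theta2\|\Delta\|^2$, and $\|\Delta\|^2\le Ca\delta$ by (13). Substituting $1/p=\theta L$ and (15),

$$V_v-V_u\le\Gamma+2\theta\langle w,\Delta\rangle-\frac ut\|\Delta\|^2+C\delta\frac ut\|\Xi\|^2-a(c_1\log u-C).$$

Completing the square gives

$$2\theta\langle w,\Delta\rangle-\frac ut\|\Delta\|^2=\frac tu\theta^2\|w\|^2-\frac ut\|\Xi\|^2\le2\theta\frac tuV_u-\frac ut\|\Xi\|^2.$$

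Finally, $1+2\theta t/u\le(v/u)^{2\theta}+(t/u)^2$. Divide by $v^{2\theta}$ and take $u$ large to obtain (16). □

### A.3 The bound for a block

**Proposition 8.** *Assume the model and schedule hypotheses of Theorem 1 or 2. Let $K$ be large, let $K<K'\le2K$, and suppose $E_k\le M$ for $K\le k<K'$. Then $[K,K')$ has a partition into admissible windows for which*

$$E_{K'}+c\sum_J\frac ut\,\frac{\|\Xi\|^2}{\rho^2}\le E_K+CK^{-\kappa}.\tag{17}$$

The terms $Mtu^{-1-\kappa}$ in (16) sum to at most $MK^{-\kappa}$. It remains to choose the windows and bound their defects.

## B THE BLOCK BOUND FOR SEMIALGEBRAIC MODELS

### B.1 A chain rule over windows

We use two published facts.

First, let $f$ be semialgebraic with a semialgebraic conservative field $D$. Then $\mathbb R^d$ has a finite semialgebraic $C^1$ stratification such that $f$ is $C^1$ on each stratum, and every $g\in D(z)$ projects on the tangent space of the stratum at $z$ to the gradient of that restriction (Bolte and Pauwels, 2021, Theorem 4). This property passes to refinements, so one stratification serves all $f_i$.

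Second, first-order definitions preserve semialgebraicity, and a positive semialgebraic function $\omega$ on $(0,1)$ satisfies $\omega(r)>r^\nu$ for some integer $\nu\ge1$ and all small $r$ (Bochnak et al., 1998, Chapter 2).

**Lemma 9.** *For every semialgebraic model there are $\lambda,C\ge1$ such that the following holds for all small $\epsilon>0$ and all $0<h\le\epsilon^\lambda$. Let $x_0,\dots,x_N$ lie in the unit ball, with $\|x_{k+1}-x_k\|\le h$. Then $[0,N)$ has a partition into intervals $J=[u,v)$ with $(v-u)h\le\epsilon$, and there are $e_J\ge0$ with $\sum_Je_J\le C\epsilon(1+Nh)$, such that*

$$|f_i(x_v)-f_i(x_u)-\langle g,x_v-x_u\rangle|\le e_J\tag{18}$$

*for all $i$, all $y$ within $h$ of some $x_k$ with $k\in J$, and all $g\in D_i(y)$.*

*Proof.* Let $Z_s$ be the union of the strata of dimension at most $s$. Put $Z_{-1}=\emptyset$, with distance to the empty set infinite. Each $Z_s$ is closed. Near a point of $Z_s\setminus Z_{s-1}$, it coincides with the stratum through that point.

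*A polynomial modulus.* For $0<r<1$, let $\omega(r)$ be the supremum of the radii $\omega\in[0,1]$ with the following property. For all $s,i$, all $z\in Z_s$ with $\|z\|\le2$ and $\operatorname{dist}(z,Z_{s-1})\ge r/2$, all $z'\in Z_s$ and $y\in\mathbb R^d$ within $\omega$ of $z$, and all $g\in D_i(y)$,

$$|f_i(z')-f_i(z)-\langle g,z'-z\rangle|\le r\|z'-z\|.\tag{19}$$

We claim $\omega(r)>0$. Otherwise there is a sequence of violations, with $s,i$ fixed, in which $z,z',y$ converge to one point $z_*\in Z_s\setminus Z_{s-1}$. Pass to a subsequence on which $g\to g_*\in D_i(z_*)$ and $(z'-z)/\|z'-z\|$ converges. The limiting direction is tangent to the stratum. After division by $\|z'-z\|$, both $f_i(z')-f_i(z)$ and $\langle g,z'-z\rangle$ converge to the derivative of the restriction in that direction. This contradicts the violation.

The function $\omega$ is semialgebraic. Hence (19) holds with radius $r^\nu$ for all small $r$.

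*The partition.* Set $r_{-1}=\epsilon$ and, for $0\le s\le d$,

$$l_s=r_{s-1}^{\nu+1},\qquad r_s=r_{s-1}^{\nu+2}.$$

With $\lambda=(\nu+2)^{d+1}$ we have $h\le r_d\le r_s\le\epsilon l_s$.

Start at $u=0$. Given $u<N$, let $s$ be the least index with $\operatorname{dist}(x_u,Z_s)\le r_s$. It exists because $Z_d=\mathbb R^d$. Let $v-1$ be the last integer $k\le\min\{N-1,\,u+l_s/h\}$ with $\operatorname{dist}(x_k,Z_s)\le r_s$. Call $[u,v)$ an interval of type $s$, and continue from $v$. For small $\epsilon$, we have $(v-u)h\le2l_s\le\epsilon$.

*The error.* Choose $z,z'\in Z_s$ within $r_s$ of $x_u$ and within $2r_s$ of $x_v$, respectively. Minimality of $s$ gives $\operatorname{dist}(z,Z_{s-1})\ge r_{s-1}/2$. The point $z'$ and every $y$ in the statement lie within $5l_s\le r_{s-1}^\nu$ of $z$. Apply (19) with $r=r_{s-1}\le\epsilon$. The Lipschitz and gradient bounds then give (18) with

$$e_J=\epsilon(v-u)h+Cr_s.$$

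Because $v-1$ was chosen last, two intervals of type $s$ start more than $l_s/h$ apart. There are at most $1+Nh/l_s$ of them. Therefore

$$\sum_Je_J\le\epsilon Nh+C\sum_{s=0}^dr_s\Big(1+\frac{Nh}{l_s}\Big)\le C\epsilon(1+Nh).\qquad\square$$

### B.2 Bounding the defects

Set $p_0=3\lambda+2$ and $T=K^{1/p}$, with $p\ge p_0$. By Appendix A.1, all iterates of the block lie in the ball of radius $R=C_1K^\theta$. After division by $R$, every iterate of round $k$ lies within $h=C_2T/K$ of $x_k=W_k/R$.

Take $\epsilon=T^{-3}$. For large $K$ we have $h=C_2T^{1-p}\le\epsilon^\lambda$, so Lemma 9 applies to $x_K,\dots,x_{K'}$. Its windows satisfy

$$\delta\le C\,th\,T\le CT^{-2},\qquad \sum_Je_J\le C\epsilon T=CT^{-2}.$$

In particular, they are admissible for large $K$.

Fix a window, and consider a gradient $g\in D_i(y)$ used during it. Rescaling (18) gives $\langle g,\Delta\rangle=H_i+O(Te_J)$. Euler's identity gives

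$$\langle g,w\rangle=Lf_i(y)+\langle g,w-y\rangle=LF_i+O(\delta).$$

Multiply these two estimates by the visit's coefficient and sum over visits. Since $\alpha_i=a_i(1+O(\delta))$, $|H_i|\le C\delta$, and $0<F_i\le C\tau$,

$$\|\Delta\|^2=\sum_ia_iH_i+O(a\delta^2+aTe_J),\qquad \langle w,\Delta\rangle=L\sum_ia_iF_i+O(a\tau\delta).$$

Now $(u/t)\delta^2=\tau^2\delta\le C$ and $(u/t)a\le C\rho^2$. Hence

$$\Gamma\le Ca+C\rho^2Te_J.$$

In (16), the first term is absorbed by $ca\log u$. The second contributes at most $CT\sum_Je_J\le C/T\le CK^{-\kappa}$ over the block. This proves Proposition 8 in the setting of Theorem 1. □

## C THE BLOCK BOUND FOR SMOOTH MODELS

### C.1 Reduction to the ordering error

Use single rounds as windows. Then $t=1$ and $\delta=u^{2/p-1}\le u^{-\kappa}$, so each is admissible. The round stays in a ball of radius $C\delta\rho/\tau$ about $w$, and $c\rho\le\|w\|\le C\rho$. On that ball, homogeneity makes $\nabla f_i$ Lipschitz with constant $C\tau/\rho^2$. Hence $\sigma(f_i)\nabla f_i$ is Lipschitz there with constant $C\sigma(F_i)\tau^2/\rho^2$.

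Put $\Delta_0=\sum_ia_i\nabla f_i(w)$ and $\zeta=\Delta-\Delta_0$. Let $\Lambda$ be the largest distance from $w$ reached during the round. By (13),

$$\|\zeta\|\le Ca\frac{\tau^2}{\rho^2}\Lambda\le C\delta\Lambda.$$

Euler's identity and Taylor's formula give

$$L\sum_ia_iF_i=\langle w,\Delta_0\rangle,\qquad \sum_ia_iH_i=\langle\Delta_0,\Delta\rangle+O\Big(a\frac\tau{\rho^2}\|\Delta\|^2\Big).$$

The main terms of (15) therefore combine to $-\theta\langle w,\zeta\rangle+u\langle\zeta,\Delta\rangle=u\langle\zeta,\Xi\rangle$. By (14) and Young's inequality, for large $u$,

$$\Gamma\le\frac u4\|\Xi\|^2+2u\|\zeta\|^2+Ca\delta.\tag{20}$$

### C.2 Arbitrary order

In any order, $\Lambda\le Ca\tau/\rho$. Thus

$$u\|\zeta\|^2\le Cu\delta^2a^2\frac{\tau^2}{\rho^2}\le Ca\,u\delta^3=Ca\,u^{6/p-2}.$$

For $p\ge3$ this is at most $Ca$, which $ca\log u$ absorbs. Summing (16) proves Proposition 8 in case (a) of Theorem 2.

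### C.3 One replay batch

If $\beta_i>0$, then (12) gives $F_i\ge c\tau$. All other $F_i$ are positive. Let $\Lambda_+$ be the total length of the increments from examples with $\beta_i>0$. Then

$$\Lambda_+\le C\frac\tau\rho\sum_{\beta_i>0}a_i\le\frac C\rho\sum_ia_iF_i=\frac{C}{L\rho}\langle w,\Delta_0\rangle\le C\|\Delta_0\|.$$

The remaining increments occur in one step, and their sum has norm at most $\|\Delta\|+\Lambda_+$. Consequently

$$\Lambda\le\|\Delta\|+2\Lambda_+\le C(\|\Delta\|+\|\zeta\|).$$

Since $\|\zeta\|\le C\delta\Lambda$ and $\delta\to0$, we obtain $\|\zeta\|\le C\delta\|\Delta\|$ for large $u$. It follows that

$$u\|\zeta\|^2\le C\delta^2u\|\Xi\|^2+C\delta^2\rho^2/u.$$

Insert this in (20) and (16). The first term is absorbed by the remaining negative multiple of $u\|\Xi\|^2$. The second adds at most $Cu^{-1-\kappa}$ to the energy. Summation proves Proposition 8 in case (b). □

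## D ENTRY, RETENTION, AND LIMIT POINTS

### D.1 Proof of Theorems 1 and 2

**Lemma 10.** *Assume the model and schedule hypotheses of Theorem 1 or 2. For every $M\ge1$ there is $k(M)$ such that, if $k_0\ge k(M)$ and $E_{k_0}\le M-1$, then $E_k\le M$ for all $k\ge k_0$. All margins are positive from round $k_0$ onward, and (5) holds. The windows of the blocks $[2^jk_0,2^{j+1}k_0)$, $j\ge0$, satisfy*

$$\sum_J\frac ut\,\frac{\|\Xi\|^2}{\rho^2}<\infty.\tag{21}$$

*Proof.* Suppose $E_k\le M$ for $k_0\le k<k_1$. Sum (17) over the dyadic blocks, truncating the last at $k_1$. This gives $E_{k_1}\le M-1+Ck_0^{-\kappa}\le M$ for large $k_0$, and induction proves the energy bound. Summing over all blocks and using $E_k\ge0$ proves (21). Appendix A.1 gives positivity and (5) at every step. □

It remains to reach such a round from a fitted start. Put $R=\|w_0\|$ and $k_0=\lfloor(\gamma R^L/4)^p\rfloor$. For large $R$, (3) shows that the first $k_0$ rounds contain at most $e^{\gamma R^L/3}$ visits.

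On the unit ball about $w_0$, every margin is at least $\gamma R^L-G(2R)^{L-1}\ge\gamma R^L/2$. Visits made from this ball during those rounds have total length at most

$$\eta G(2R)^{L-1}e^{-\gamma R^L/6}<1.$$

By induction, the iterates remain in the ball and keep positive margins. Moreover,

$$E_{k_0}\le\frac\theta2(R+1)^2k_0^{-2\theta}+\eta k_0e^{-\gamma R^L/6}\longrightarrow\frac\theta2\Big(\frac4\gamma\Big)^{2/L}\qquad(R\to\infty).$$

Take $M=2+\frac\theta2(4/\gamma)^{2/L}$. For all sufficiently large $R$, we have $E_{k_0}\le M-1$ and $k_0\ge k(M)$. Lemma 10 proves both theorems. □

### D.2 Proof of Theorem 4

We use only the conclusions of Lemma 10. Put $X_k=k^{-\theta}W_k$. By Appendix A.1, this sequence is bounded and has the same limit points as $w_n/(\log n)^{1/L}$. Dividing (12) by $k^{1/p}$ proves their feasibility.

For a window, put $\xi_J=(u/t)\Xi/\rho$. Then (21) says $\sum_J(t/u)\|\xi_J\|^2<\infty$. Expanding $(v/u)^\theta$ gives

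$$\|X_v-X_u\|\le\frac tu\Big(\|\xi_J\|+C\frac tu\Big).$$

Inside a window, the rescaled iterates move by $o(1)$. On each full dyadic block, $\sum_Jt/u\in[1/2,1]$. By Cauchy–Schwarz, the oscillation of $X_k$ on a block tends to zero. So does the minimum of $\|\xi_J\|$ over the block.

Given a limit point $x$, we can therefore choose windows with $u\to\infty$, $X_u\to x$, and $\xi_J\to0$. In these windows,

$$\theta X_u+\xi_J=\frac u{t\rho}\Delta=\sum_i\hat\mu_i\hat g_i,\qquad \hat\mu_i=\frac ut\,\alpha_i\rho^{L-2}.$$

Here $\hat g_i$ is a convex combination of elements of $D_i$ at points converging uniformly to $x$. By local boundedness and the closed graph, its limit points lie in $\operatorname{conv}D_i(x)$.

If $f_i(x)>\beta_i$, then (3) and (13) give

$$\alpha_i/t\le\exp\big(-(f_i(x)-\beta_i+o(1))\tau\big),$$

so $\hat\mu_i\to0$. Divide the identity by $\theta+\sum_i\hat\mu_i$ and pass to a convergent subsequence. This proves (8) with $\mu_0+\sum_i\mu_i=1$.

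Taking the inner product with $x$ gives $\mu_0\|x\|^2=L\sum_i\mu_i\beta_i$. If every $\beta_i>0$, this rules out $\mu_0=0$. □

### D.3 Proof of Corollary 6

Constants here may depend on $w_0$. Let $S_n$ be the sum of all coefficients through step $n$. By (9),

$$S_n\le\langle w_n-w_0,w_\star\rangle\le C(1+\|w_n\|).$$

For $n\ge3$ and any real $F$, splitting at $F=\log n$ gives $\sigma(F)F\le\sigma(F)\log n+(\log n)/n$. Expand the squared norm at each step and use Euler's identity. There are at most $mn$ visits, so

$$\|w_n\|^2\le\|w_0\|^2+2(S_n+\eta m)\log n+\eta mG^2S_n.$$

Together these inequalities imply $\|w_n\|+S_n\le C\log n$.

For each large $K$, some round $k\in[K,2K)$ therefore has total coefficient at most $CK^{1/p-1}$. Since $L=1$, margins change by $o(1)$ during that round. By (10), $\sum_iN_{i,k}\sigma(f_i(W_k))\le CK^{1/p-1}$. All margins at $W_k$ are thus positive, and $\mathcal L_k(W_k)\le CK^{1/p-1}$.

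Since also $\|W_k\|\le CK^{1/p}$, we obtain $E_k\le C$ with $C$ independent of $K$. Apply Lemma 10 with $M=C+1$ and $K$ large, and then Appendix D.2. Finally, (8) and (9) give $\mu_0\langle x,w_\star\rangle\ge\sum_{i\ge1}\mu_i$, so $\mu_0>0$. □

## E PROOFS OF THE LOWER BOUNDS

### E.1 A smooth pair

Write $w=(x,y)$ and $r=\|w\|$. Let $\psi(s)=\operatorname{sgn}(s)e^{-1/|s|}$ with $\psi(0)=0$, and set

$$f_1(w)=r^{L-1}(x-Ly),\qquad f_2(w)=r^L\psi(y/r),$$

with value zero at the origin. These functions are homogeneous of degree $L$ and infinitely differentiable away from the origin. Both are positive exactly when $x>Ly>0$.

Suppose a run eventually stays in this cone while visiting example 2 only $O(\log^qn)$ times. We consider only the steps after its final entry.

*The norm must grow.* By Euler's identity, $r_n^2-r_{n-1}^2\ge\|w_n-w_{n-1}\|^2$, so $r_n$ is nondecreasing. In the cone,

$$\partial_yf_1=(L-1)r^{L-3}y(x-Ly)-Lr^{L-1}\le-r^{L-1},\qquad \|\nabla f_1\|\le Cr^{L-1}.\tag{22}$$

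Thus each step up to time $n$ that uses only example 1 has length at least $c\exp(-Cr_n^L)$. There are $n-o(n)$ such steps. Hence $r_n^2\ge cn\exp(-2Cr_n^L)$, and

$$r_n^L\ge c\log n\quad\text{for large }n.\tag{23}$$

*Replay moves the parameter too little.* Fix $0<\epsilon<\min\{1/L,\,2/L-q\}$. On $(0,1]$ we have $L\psi+\psi'\le C\psi^{1-\epsilon}$. Therefore, in the cone,

$$\sigma(f_2)\|\nabla f_2\|\le Ce^{-f_2}f_2^{1-\epsilon}\,r^{L\epsilon-1}\le Cr^{L\epsilon-1}.$$

By (23), the rare increments at times $n'$ with $2^j\le\log n'<2^{j+1}$ have total length at most $C2^{j(q+\epsilon-1/L)}$. Their total length $\Lambda_n$ through time $n$ is consequently $o(\log^{1/L}n)$.

By (22), each common increment lowers $y$ by at least a fixed fraction of its length. Since $y$ remains positive, the common increments have total length at most $C(1+\Lambda_n)$. It follows that $r_n=o(\log^{1/L}n)$, contradicting (23). This proves Theorem 3(a). □

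### E.2 Polynomial models of odd degree

Write $w=(x,y,z)$. Take one common and two rare margins,

$$f_1=(x-y)^L,\qquad f_\pm=y^L\pm zx^{L-1},$$

and put $\bar w=(2,1,0)$. All margins are positive exactly when $x>y>0$ and $|z|x^{L-1}<y^L$.

Start at $s\bar w$, and suppose these inequalities hold through step $T=\lceil\exp((4s)^L)\rceil$. By then there are at most $N=Cs^{Lq}$ replays, where we take $N\ge1$. Choose $\epsilon>0$ with $Lq+2\epsilon L^2<2L-2$. In particular, $\epsilon L<1$.

A common step preserves $z$ and $x+y$, and lowers $y$. We claim that, for large $s$, every replay through step $T$ satisfies

$$|\Delta x|+|\Delta y|\le1/N.\tag{24}$$

Assume this for the earlier replays. So far, $2s-1\le x\le3s+1$, and the current $y$ exceeds no earlier value by more than one.

*Case $y>s^\epsilon+1$.* All earlier values of $y$ exceed $s^\epsilon$. As long as $|z|x^{L-1}\le1$, each replay coefficient is at most $\eta\exp(1-s^{\epsilon L})$. The gradients and the number of replays are polynomial in $s$, so the total replay displacement is smaller than any inverse power of $s$. Since $z$ starts at zero, the condition $|z|x^{L-1}\le1$ persists up to the present replay, and (24) follows.

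*Case $y\le s^\epsilon+1$.* Let $b\le\eta$ be the replay coefficient. Positivity of the margins gives $|z|x^{L-2}\le y^{L-1}$, and hence

$$|\Delta z|=bx^{L-1},\qquad |\Delta x|+|\Delta y|\le Cbs^{\epsilon L}.$$

Both before and after this replay, $x\ge s$ and $y\le Cs^{\epsilon L}$. Retention forces $|z|\le Cs^{\epsilon L^2-(L-1)}$ at both times. Therefore $b\le Cs^{\epsilon L^2-(2L-2)}$, and

$$|\Delta x|+|\Delta y|\le Cs^{2\epsilon L^2-(2L-2)}\le1/N$$

for large $s$. This proves (24).

It follows that $s-1\le x-y\le3s+1$ through step $T$. Each common step lowers $y$ by at least $\eta\,\sigma((3s+1)^L)$. For large $s$, the at least $T-N$ common steps lower it by more than $s+1$, while all replays together raise it by at most one. Since $y$ starts at $s$, this contradicts $y>0$ and proves Theorem 3(b). □
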